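# How Harmful Can Overfitting Be for Basis Pursuit? The Exact Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Ju, Lin and Liu measured the harm of overfitting for Basis Pursuit (BP) by the ratio of the model error to the norm of the noise. For independent noise and sparse models, this ratio is now known to vanish. We ask how large it can be for the worst noise vector. We consider $n$ samples, $p$ i.i.d. Gaussian features and $s$ true features, where $1\ll\ln(p/n)\ll n$ and $2s\ln(p/n)/n\to\tau$. For every $\tau$ below the noiseless recovery threshold $\tau=1$, we show that the worst-case ratio converges to an explicit constant $\kappa(\tau)$. Its lowest value is $\kappa(0)\approx1.7217$, and it grows like $2/\sqrt{1-\tau}$ near the threshold. Earlier results for arbitrary noise left the constant unspecified and required $\tau$ to be small. A noise vector that nearly attains the limit can be built in one pass over the features. For sparse models, the worst-case error of overfitting BP is strictly smaller than that of the non-overfitting version that is told the noise level.

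## 1 Introduction

A model that fits noisy data exactly can still predict well. One of the simplest examples is the interpolator of minimum $\ell_1$-norm, known as Basis Pursuit (BP). Ju, Lin and Liu [1] studied it for $n$ samples, $p$ Gaussian features and an $s$-sparse true model. For $(16n)^4\le p\le\exp(n/(1792s^2))$, they proved that with high probability the model error $w^{\rm BP}$ and the noise $\epsilon$ satisfy
$$\frac{\|w^{\rm BP}\|_2}{\|\epsilon\|_2}\le 2+8\Big(\frac{7n}{\ln p}\Big)^{1/4}.\tag{1}$$
The right-hand side descends in $p$ to a floor of order $\sqrt s$. The core of their argument is deterministic and does not use the randomness of $\epsilon$. This suggests a question: what is the best bound of the form (1) that holds for every noise vector, and where is its floor?

Sharp results for BP have so far concerned noise that is independent of the features. For sufficiently sparse models, Wang, Donhauser and Yang [2] showed that the squared ratio is asymptotic to $1/\ln(p/n)$, and Kur and Pathak [3] refined this using the facets of the Gaussian polytope. Li and Wei [4] treated proportional $n$ and $p$. The noise sensitivity of Donoho, Maleki and Montanari [5] is a worst case over signals, again with independent noise.

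For arbitrary noise, the closest earlier result is due to Wojtaszczyk [6]. He bounded the ratio by an unspecified constant when $s\ln(p/n)/n$ is small enough. His theorem was extended to other designs and estimators in [7, 8, 9], and Chinot, Löffler and van de Geer [9] proved a minimax lower bound of the same order. To our knowledge, the value of the constant was not known.

Our main contribution is to determine this constant at every sparsity level below the threshold of noiseless recovery. The answer shows that the worst-case error does not descend once $p\gg n$. It stays on a flat floor, at about $1.72$ times the noise level, and then ascends. The floor is lower than the additive constant in (1). It is also lower than the worst-case error of the version of BP in [10], which avoids overfitting.

The proof shows where the constant comes from. An adversary can search the $p$ columns for a group that nearly cancels, but BP uses such a group only if it lies on one face of the polytope spanned by the signed columns. We solve this trade-off exactly.

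## 2 Problem setting

We write $\|\cdot\|$ for the Euclidean norm. The training data are
$$y=G\beta+\epsilon,$$
where $G\in\mathbb R^{n\times p}$ has i.i.d. columns $G_i\sim N(0,I_n/n)$. The regressor $\beta$ is deterministic, and its support $S$ has size $s\ge1$. This is the model of [1] after division by $\sqrt n$, except that $\epsilon$ is arbitrary.

In [1], the columns are normalized before the $\ell_1$-norm is minimized. In the original coordinates, this means solving
$$\min_b\ \sum_i\nu_i|b_i|\quad\text{subject to }Gb=y,\qquad \nu_i=\|G_i\|.\tag{2}$$
All of our statements and proofs also hold with $\nu_i=1$. As in [1], $\hat\beta^{\rm BP}$ is any minimizer with at most $n$ non-zero elements. The model error is $w^{\rm BP}=\hat\beta^{\rm BP}-\beta$, and $\|w^{\rm BP}\|^2$ is the excess test error. We study the worst-case noise amplification
$$\mathrm{Amp}:=\sup_{\epsilon\ne0}\frac{\|w^{\rm BP}\|}{\|\epsilon\|}.$$

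Put $L=\ln(p/n)$ and $h=\sqrt{2L/n}$. Throughout, $n\to\infty$ with
$$L\to\infty,\qquad h\to0,\qquad sh^2\to\tau\in[0,1).\tag{3}$$
In particular, $s=o(n)$. The value $\tau=1$ is the threshold $n\sim2s\ln(p/n)$ for noiseless recovery of a fixed signal [11]. Under (3), $\max_i|\nu_i-1|\to0$ in probability, so the limit of $\mathrm{Amp}$ is the same if the error is measured in the normalized coordinates of [1]. "With high probability" means with probability tending to one.

## 3 Main results

For $A\ge1$, let
$$x(A)=1-\frac1A,\qquad \varphi(A)=\sqrt{x(A)\,e^{-x(A)}}.$$
The function $\varphi$ increases from $0$ to $e^{-1/2}$. For $\rho\in(0,1)$, define $B=B(\tau,\rho)$ by
$$A_0=\frac1{(1-\tau)(1-\rho^2)},\qquad J_0=\frac{A_0\varphi(A_0)}{\rho},\qquad \int_{A_0}^{B}\varphi(A)\,dA=J_0.\tag{4}$$

**Theorem 1 (worst-case model error).** *Under (3), $\mathrm{Amp}\to\kappa(\tau)$ in probability, where*
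$$\kappa(\tau)^2=\inf_{0<\rho<1}B(\tau,\rho).$$
*For $\tau>0$, the infimum is attained at the unique root $\rho_\tau\in(0,1)$ of*
$$\tau+(1-\tau)\rho^2=(\tau+\sqrt\tau)(1-\rho).\tag{5}$$
*For $\tau=0$, it is approached as $\rho\to0$.*

When $\tau=0$ and $\rho\to0$, both $A_0$ and $J_0$ tend to $1$. This gives the floor.

**Corollary 2 (the floor).** *If $p/n\to\infty$ and $s\ln(p/n)=o(n)$, then $\mathrm{Amp}\to\kappa_0\approx1.7217$ in probability, where*
$$\int_1^{\kappa_0^2}\sqrt{(1-1/A)\,e^{-(1-1/A)}}\;dA=1.$$

Evaluating (4) and (5) gives the following values.

| $\tau$ | 0 | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|---|
| $\kappa(\tau)$ | 1.72 | 1.97 | 2.23 | 2.80 | 3.99 | 6.32 |

We draw four conclusions.

**(i) The floor is flat and does not depend on $s$ or $\|\beta\|$.** The same constant holds for all $p$ with $n\ll p\le ne^{o(n/s)}$. This includes the range of (1) whenever $\ln p=o(n)$. There, the right-hand side of (1) can be replaced by $\kappa_0+o(1)$ for all noise vectors at once, and by no smaller constant. For $\tau=0$, our upper and lower bounds also hold simultaneously for all $s$-sparse $\beta$ (Appendices D and E).

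**(ii) The error stays bounded up to the noiseless threshold.** The function $\kappa$ is non-decreasing, because $A_0$ and $J_0$ increase with $\tau$. Taking $\rho=1/2$ and using the monotonicity of $\varphi$ gives $B\le3A_0$. In the other direction, $\varphi\le e^{-1/2}$ gives $B\ge A_0+\sqrt eJ_0\ge\sqrt e\,\varphi(A_0)A_0(1+1/\rho)$ for every $\rho$. Hence
$$\sqrt e\,\varphi\Big(\frac1{1-\tau}\Big)\,\frac{4}{1-\tau}\ \le\ \kappa(\tau)^2\ \le\ \frac4{1-\tau},$$
and $\kappa(\tau)\sim2/\sqrt{1-\tau}$ as $\tau\to1$.

**(iii) In the worst case, overfitting can be better than not overfitting.** The estimator of Donoho, Elad and Temlyakov [10], which [1] contrasts with (2), allows a residual at least as large as the noise.

**Proposition 3.** *Fix $\Lambda\ge1$ and replace the constraint in (2) by $\|Gb-y\|\le\Lambda\|\epsilon\|$. With high probability, the worst-case ratio of the resulting estimator is at least $1+\Lambda-o(1)$.*

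The short proof is in Appendix F. This bound is at least $2-o(1)$, whereas $\kappa(\tau)<2$ for $\tau\le0.1$. The comparison concerns only the worst case, and says nothing about independent noise.

**(iv) A nearly worst noise vector is easy to find.** Although $\mathrm{Amp}$ is a maximum over exponentially many faces, a single pass over the columns nearly attains it (Proposition 8). When $\tau=0$, the pass needs no knowledge of $\beta$, and the noise that it produces causes exactly the same error for every $s$-sparse model.

## 4 Main ideas of the proof

We start with standard estimates, proved in Appendix A. Part (c) is Gluskin's inradius bound [12] with its sharp constant.

**Lemma 4.** *Fix $t,\eta>0$. There is $\underline\sigma(t)>0$ such that the following hold with high probability.*

*(a) $\max_i|\nu_i-1|\le\eta$.*

*(b) For every set $T$ with $|T|\le t/h^2$, all singular values of $G_{S\cup T}$ lie between $\max\{1-2\sqrt t,\underline\sigma(t)\}$ and $1+2\sqrt t$.*

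*(c) $\max_i|\langle G_i,\lambda\rangle|\ge(1-\eta)h\|\lambda\|$ for every $\lambda\in\mathbb R^n$.*

By duality and part (c), the signed columns used by BP all have correlation about $h$ with a single vector $u$ of norm at most about $1$. This is the first restriction on the adversary.

The second restriction is that there are only $p$ columns to choose from. Given a subspace $E_0$ and vectors $v_1,v_2,\dots$, define
$$E_j=E_{j-1}+\mathbb Rv_j,\qquad \sigma_j=\operatorname{dist}(v_j,E_{j-1}),\qquad I_j=\|v_j\|^2-1-\ln\sigma_j^2.\tag{6}$$
The cost $I_j\ge0$ measures how far $v_j$ is from being a new orthonormal direction.

**Proposition 5 (search budget).** *Fix $a>\delta>0$, and let $k_0=\lfloor\delta/h^2\rfloor$ and $k=\lfloor\delta^2/h^2\rfloor$. With high probability, the following holds for all $N\le n/k$, all disjoint $T_0,\dots,T_N\subset S^c$ with $|T_0|=k_0$ and $|T_1|=\dots=|T_N|=k$, and all choices of signs. If $E_0$ is the span of the columns in $S\cup T_0$ and $v_j=k^{-1/2}\sum_{i\in T_j}\pm G_i$, then*
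$$\sum_{j\le N}I_j\le Na^2+2\delta.$$

The proof, in Appendix B, balances the number of subsets against Wishart large deviations, as in the work on restricted isometry constants in [13]. We apply it to every initial segment of the coordinates, sorted by magnitude. Nested constraints of this kind are familiar from Derrida's generalized random energy model [14].

The main step is a deterministic inequality that combines the two restrictions. Let $\Pi_j$ be the orthogonal projection onto $E_j$.

**Proposition 6 (cancellation on a face).** *Fix $\tau\in[0,1)$ and $\rho\in(0,1)$. There is $K=K(\tau,\rho)$ with the following property. Let $a>0$ and $\eta\ge0$, and suppose that*
$$\|\Pi_0u\|^2\le\tau,\qquad \langle u,v_j\rangle\ge a,\qquad \sum_{i\le j}I_i\le ja^2+\eta\qquad(1\le j\le N).$$
*Then for all $Y_0\in E_0$ and $\alpha_1\ge\dots\ge\alpha_N>0$, with $z=a\sum_j\alpha_j$,*
$$\|Y_0\|^2+\sum_j\alpha_j^2\le B(\tau,\rho)\Big\|Y_0+\sum_j\alpha_jv_j\Big\|^2+K\Big(z^2(\|u\|^2-1)_++\frac{\eta z\alpha_1}{a}\Big).$$

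The proof, in Appendix C, tracks a quadratic potential whose coefficients are adapted to the sequence $\alpha_j$. Cutting $w^{\rm BP}$ into blocks, as in [15], then gives the upper bound (Appendix D).

**Corollary 7.** *For fixed $\rho\in(0,1)$ and $\eta>0$, with high probability $\mathrm{Amp}^2\le B(\tau,\rho)+\eta$.*

For the lower bound, let $B_\tau=B(\tau,\rho_\tau)$ if $\tau>0$, and let $B_0=\kappa_0^2$.

**Proposition 8 (a nearly worst noise vector).** *Fix $\eta>0$. A randomized procedure that makes one pass over the columns returns, with high probability, a vector $w$ such that $Gw\ne0$ and*
$$\|w\|^2\ge(B_\tau-\eta)\|Gw\|^2.$$
*For all sufficiently small $r>0$, the unique BP solution under the noise $\epsilon=rGw$ is $\beta+rw$. If $\tau=0$, this holds for all $r>0$ and all $s$-sparse $\beta$ simultaneously.*

The procedure, given in Appendix E, repeatedly accepts the next column that is well correlated with a moving direction. That direction is chosen to cancel the current sum while keeping the accepted columns on one face. The idea of building a near-optimizer from small adapted Gaussian increments comes from algorithms for spin glasses [16, 17]. We verify optimality for (2) with an inexact dual certificate, as in [18].

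Since $B_\tau\ge\inf_\rho B(\tau,\rho)$, Corollary 7 and Proposition 8 force equality. Together they prove Theorem 1 and Corollary 2.

## 5 Conclusions and future work

We determined the largest factor by which overfitting BP can amplify noise under Gaussian features. It equals $\kappa_0\approx1.7217$ for sparse models and follows the explicit curve $\kappa(\tau)$ up to the noiseless threshold.

Our results are asymptotic. We give no rate, and convergence in $\ln(p/n)$ may be slow. The regimes $p\asymp n$ and $\ln p\asymp n$ remain open, and in the second we expect the normalization of the columns to change the answer. It would also be interesting to treat noise that depends on the features only in a limited way.

## A Proof of Lemma 4 (standard estimates)

We use two facts. First, by [19, Theorem II.13], the singular values of $k\le n$ fixed columns lie within $\sqrt{k/n}+r$ of $1$, except with probability $2e^{-nr^2/2}$. Second, if $kh^2\to t>0$, then $n/k\sim2L/t$, so
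$$\ln\Big(2^k\binom pk\Big)\le k\big(L+\ln(2en/k)\big)=\big(t/2+o(1)\big)n.\tag{7}$$

**(a)** Apply the first fact with $k=1$ and take a union bound, using $\ln p=o(n)$.

**(b)** It suffices to consider $|T|=\lfloor t/h^2\rfloor$. Since $|S\cup T|=o(n)$, the first fact with $r=\frac32\sqrt t$ and (7) give the bounds $1\pm2\sqrt t$.

For the remaining bound, a fixed unit vector $v$ satisfies $\Pr(\|Gv\|\le2c)\le(2c\sqrt e)^n$. The unit vectors supported on $S\cup T$ have a net of mesh $c/(1+2\sqrt t)$ and size $e^{o(n)}$. If $2c\sqrt e<e^{-t}$, a union bound over all $T$ and all net points shows that we may take $\underline\sigma(t)=c$.

**(c)** We may assume $\eta<1$. There are at most $e^{n(L+1)}$ sets $T$ of size $n$, so with high probability $\|G_T\|_{\rm op}\le3\sqrt L$ for all of them.

For a fixed unit vector $\lambda$ and large $L$, each column satisfies $|\langle G_i,\lambda\rangle|\ge(1-\eta)h$ with probability at least $e^{-(1-\eta)L}$. By the Chernoff bound, at least $n$ columns do so, except with probability $\exp(-ne^{\eta L}/8)$. With high probability this holds on an entire $(\eta/3)$-net of the sphere, which has size at most $(7/\eta)^n$.

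Given any unit vector $\lambda$, let $T$ consist of $n$ such columns for the nearest net point. Then
$$\|G_T^T\lambda\|\ge(1-\eta)h\sqrt n-\eta\sqrt L\ge(1-2\eta)h\sqrt n.$$
Replacing $\eta$ by $\eta/2$ gives the claim. ∎

## B Proof of Proposition 5 (search budget)

Fix the sets and signs. The $v_j$ are i.i.d. $N(0,I_n/n)$ and independent of $E_0$. Condition on $E_{j-1}$, whose dimension is $d\le s+k_0+n/k=o(n)$. Then $n\sigma_j^2$ and $n(\|v_j\|^2-\sigma_j^2)$ are independent chi-square variables with $n-d$ and $d$ degrees of freedom. For fixed $\theta\in(0,1)$, direct integration gives
$$\mathbb E\big[e^{\theta nI_j/2}\mid E_{j-1}\big]=\Big(\frac n{2e}\Big)^{\theta n/2}(1-\theta)^{-(1-\theta)n/2}\,\frac{\Gamma\big(\frac{(1-\theta)n-d}2\big)}{\Gamma\big(\frac{n-d}2\big)}.$$
By Stirling's formula this is $e^{o(n)}$, uniformly in $j$.

Choose $\theta\in(1/2,1)$ with $\theta a^2>\delta^2$. By Markov's inequality and (7), the probability that some choice of sets and signs violates the claim for a given $N$ is at most
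$$\exp\Big(-\frac n2\big[(2\theta-1)\delta+N(\theta a^2-\delta^2-o(1))\big]\Big).$$
The sum of these bounds over $N\ge1$ tends to zero. ∎

## C Proof of Proposition 6 (cancellation on a face)

Let $C(A)=Ae^{-x(A)}$, so that $C'=\varphi^2$ and $A\varphi^2=Cx$. The claim is homogeneous in $(Y_0,\alpha)$, so we rescale to have $z=J_0/A_0$. Put
$$Y_j=Y_0+\sum_{i\le j}\alpha_iv_i,\qquad \Delta_j=a\sum_{i>j}\alpha_i.$$
In Step 1 we define a potential that depends on multipliers $\mu_j$, and in Step 2 we bound its increments. In Step 3 we choose the multipliers, and in Step 4 we sum the increments.

### Step 1: The potential

Start from $A_0$ and $Q_0=C(A_0)$. Given $\mu_j>0$, define
$$\omega_j=\frac{\mu_ja}{\alpha_j},\quad \psi_j=\frac{\omega_j}{A_{j-1}}-\Delta_{j-1},\quad A_j=\frac{\omega_j}{\psi_j+\Delta_j},\quad Q_j=Q_{j-1}+\psi_j^2(A_j-A_{j-1}).\tag{8}$$
We only use multipliers for which $\psi_j>0$. With $D_j=A_j\Delta_j$, we have $D_0=J_0$, $D_N=0$, and
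$$\frac1{A_{j-1}}-\frac1{A_j}=\frac{\alpha_j^2}{\mu_j},\qquad D_{j-1}=\omega_j-\psi_jA_{j-1},\qquad D_j=\omega_j-\psi_jA_j.\tag{9}$$
The potential is
$$\Phi_j=A_j\|Y_j\|^2+2D_j\langle Y_j,u\rangle+\frac{D_j^2}{A_j}-Q_j\big(1-\|\Pi_ju\|^2\big).$$

Let $q=\|\Pi_0u\|^2$ and $x_0=x(A_0)=\tau+(1-\tau)\rho^2$. Note that $J_0^2=A_0Q_0x_0/\rho^2$. Completing the square in $Y_0$ gives
$$\Phi_0-\|Y_0\|^2\ge-\frac{J_0^2\,q}{A_0-1}+\frac{J_0^2}{A_0}-Q_0(1-q)=Q_0\frac{1-\rho^2}{\rho^2}(\tau-q)\ge0.\tag{10}$$

### Step 2: One increment

Let $\Lambda_j=\ln(Q_j/C(A_j))$. We claim that
$$\Phi_j-\Phi_{j-1}\ge\alpha_j^2+\mu_j(a^2-I_j)-\mu_j(\Lambda_j-\Lambda_{j-1}).\tag{11}$$
We drop the index $j$ from $v,\alpha,\sigma,\mu,\omega,\psi$. Let $b=\Pi_{j-1}v$, $m=\Pi_{j-1}u$ and $\gamma=\langle u,v-b\rangle/\sigma$. Then
$$\langle u,v\rangle=\langle m,b\rangle+\gamma\sigma,\qquad \|\Pi_ju\|^2=\|m\|^2+\gamma^2,\qquad \|Y_j\|^2=\|Y_{j-1}+\alpha b\|^2+\alpha^2\sigma^2.$$
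By (9), $D_j^2/A_j-D_{j-1}^2/A_{j-1}=Q_j-Q_{j-1}-\mu a^2$. With $Z=Y_{j-1}-\psi m$, expanding the potential therefore gives
$$\begin{aligned}\Phi_j-\Phi_{j-1}={}&\big[A_j\|Z+\alpha b\|^2-A_{j-1}\|Z\|^2\big]\\&+\big[A_j\alpha^2\sigma^2-2\psi A_j\alpha\gamma\sigma+Q_j\gamma^2\big]\\&+\big[2\mu a\langle u,v\rangle-\mu a^2\big].\end{aligned}$$

- The first bracket is at least $-\mu\|b\|^2$, by Cauchy–Schwarz and $1/A_j+\alpha^2/\mu=1/A_{j-1}$.
- The second, minimized over $\gamma$, is at least $A_j\alpha^2(1-\psi^2A_j/Q_j)\sigma^2$. This equals $\mu(H-1)\sigma^2$, where $H=A_jQ_{j-1}/(A_{j-1}Q_j)$.
- The third is at least $\mu a^2$.

Since $H\sigma^2\ge1+\ln H+\ln\sigma^2$, the sum is at least $\mu(a^2-I_j+\ln H)$. By (9), $\ln H=\alpha^2/\mu-(\Lambda_j-\Lambda_{j-1})$. This proves (11).

### Step 3: Choosing the multipliers

Let $\Gamma_j=Q_j-C(A_j)$. Then $\Gamma_0=0$ and
$$\Gamma_j-\Gamma_{j-1}=\int_{A_{j-1}}^{A_j}(\psi_j^2-\varphi^2)\,dA.\tag{12}$$

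Suppose that $\mu_1,\dots,\mu_i$ have been chosen, with $i<N$ and $\Gamma_i=0$. Consider giving all later multipliers a common value $\mu$ for which $\psi_{i+1}>0$. Because $\alpha_j$ is non-increasing, $\omega_j$ is then non-decreasing for $j>i$. So is $\psi_j$, since $\psi_{j+1}-\psi_j=(\omega_{j+1}-\omega_j)/A_j$. Hence (8) is well defined up to $N$ and continuous in $\mu$.

Call $\mu$ *admissible* if $\Gamma_j\ge0$ for all $j>i$. If $\psi_{i+1}\ge1$, then $\mu$ is admissible by (12), since $\varphi<1$. On the other hand,
$$A_{i+1}-A_i=\frac{A_i\,a\,\alpha_{i+1}}{\psi_{i+1}+\Delta_{i+1}}.$$
As $\psi_{i+1}\downarrow0$, this difference stays bounded away from zero, while its product with $\psi_{i+1}^2$ tends to zero. So $\Gamma_{i+1}<0$ for small $\psi_{i+1}$.

It follows that there is a smallest admissible $\mu$. By continuity, it gives $\Gamma_{i'}=0$ for some $i'>i$. We use this $\mu$ on the *run* $i<j\le i'$ and repeat from $i'$. The previous value is still admissible at $i'$, so the next value is no larger. The resulting multipliers satisfy
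$$\frac{(A_0+J_0)\alpha_1}{a}\ge\mu_1\ge\dots\ge\mu_N>0,\tag{13}$$
where the first bound corresponds to $\psi_1=1$. On each run, $\mu_j$ is constant, $\psi_j$ is non-decreasing, $\Gamma_j\ge0$, and $\Gamma$ vanishes at both ends.

We next show that $A_N\le B$. From $\varphi\le(\varphi^2+\psi_j^2)/(2\psi_j)$, (9) and (12),
$$\int_{A_{j-1}}^{A_j}\varphi\,dA\le D_{j-1}-D_j-\frac{\Gamma_j-\Gamma_{j-1}}{2\psi_j}.$$
On each run, summation by parts gives $\sum_j(\Gamma_j-\Gamma_{j-1})/\psi_j\ge0$. Therefore $\int_{A_0}^{A_N}\varphi\le D_0=J_0$, and $A_N\le B$ by (4).

### Step 4: Summing the increments

Sum (11) over $j$. The terms in $\Lambda$ cancel on each run. By (13) and summation by parts, $\sum_j\mu_j(a^2-I_j)\ge-\mu_1\eta$. Together with (10), this gives
$$\|Y_0\|^2+\sum_j\alpha_j^2\le\Phi_N+\mu_1\eta.$$
Since $D_N=0$ and $Q_N=C(A_N)\le A_N\le B$, we have $\Phi_N\le B\|Y_N\|^2+B(\|u\|^2-1)_+$. Bounding $\mu_1$ by (13) and undoing the rescaling completes the proof. ∎

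## D Proof of Corollary 7 (upper bound)

Fix $\tau'\in(\tau,1)$ and a small $\delta>0$, and put $a=\delta+\delta^2/2$. We work on the events of Proposition 5 and Lemma 4, which do not depend on $\epsilon$.

Take any $\epsilon\neq0$, and divide $w^{\rm BP}$ by its norm to obtain a unit vector $w$. We need a lower bound on $\|Gw\|=\|\epsilon\|/\|w^{\rm BP}\|$. Since $B>1$, we may assume $\|Gw\|\le1$.

### Step 1: Blocks

Sort the indices outside $S$ by decreasing $|w_i|$, and let $T_0$ contain the first $k_0$. Split the remaining non-zero entries into consecutive blocks $T_1,\dots,T_N$ of size $k$ and a last block $T_{N+1}$ of size less than $k$. Then $Nk\le n$.

Put $\alpha_j=\sqrt k\min_{i\in T_j}|w_i|$ for $0\le j\le N$, and $\alpha_{N+1}=0$. We have $\alpha_0\le\sqrt{k/k_0}\le2\sqrt\delta$. Obtain $\bar w$ from $w$ by lowering the magnitudes on $T_j$ to $\alpha_j/\sqrt k$ for each $j\ge1$. Since $\|(w-\bar w)_{T_j}\|\le\alpha_{j-1}-\alpha_j$, Lemma 4(b) gives
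$$\|w-\bar w\|\le2\sqrt\delta,\qquad \|G(w-\bar w)\|\le4\sqrt\delta.$$

Let $E_0$ be the span of the columns in $S\cup T_0$. Put $Y_0=G_{S\cup T_0}w_{S\cup T_0}$ and $v_j=k^{-1/2}\sum_{i\in T_j}\operatorname{sign}(w_i)G_i$. Then
$$G\bar w=Y_0+\sum_{j=1}^N\alpha_jv_j,\qquad \|Y_0\|^2+\sum_{j=1}^N\alpha_j^2\ge(1-2\sqrt\delta)^4.$$

### Step 2: The dual vector

By linear programming duality, there is a $\lambda$ with $|\langle G_i,\lambda\rangle|\le\nu_i$ for all $i$, and $\langle G_i,\lambda\rangle=\nu_i\operatorname{sign}(\hat\beta^{\rm BP}_i)$ on the support of $\hat\beta^{\rm BP}$. Outside $S$, the signs of $w$ and $\hat\beta^{\rm BP}$ agree.

Put $u=(1+\delta)h\lambda$. For large $n$, Lemma 4(a) and (c) give $\|u\|\le1+2\delta$ and $\langle u,v_j\rangle\ge a$. If $\delta$ is small enough, Lemma 4(b) also gives
$$\|\Pi_0u\|^2\le\frac{(1+2\delta)^2h^2(s+k_0)}{(1-2\sqrt\delta)^2}\le\tau'.$$
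Finally, $z=a\sum_{j\ge1}\alpha_j\le\langle u,G\bar w-Y_0\rangle$ is bounded by an absolute constant.

### Step 3: Conclusion

Proposition 5, applied to every initial segment of blocks, lets us use Proposition 6 with $\tau'$ and $\eta=2\delta$. (If $N=0$, the inequality is trivial.) Since $\eta\alpha_1/a\le4\sqrt\delta$, we obtain
$$1-O(\sqrt\delta)\le B(\tau',\rho)\big(\|Gw\|+4\sqrt\delta\big)^2,$$
where the implied constant depends only on $\tau'$ and $\rho$. Letting $\delta\to0$ and then $\tau'\to\tau$ proves the corollary.

If $\tau=0$, then $s=o(k_0)$. We may then take $S=\varnothing$ in Lemma 4 and Proposition 5, and let $T_0$ consist of the support of $\beta$ and the $k_0-s$ largest other entries. Defining $\alpha_0$ from those other entries, the same proof covers all $s$-sparse $\beta$ at once. ∎

## E Proof of Proposition 8 (lower bound)

In Step 1 we construct a Gaussian process with the required geometry, and in Step 2 we realize it with columns of $G$. In Steps 3 and 4 we show that BP returns the resulting vector.

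### Step 1: A Gaussian process

Take $A_0,J_0,B$ from (4) with $\rho=\rho_\tau$. If $\tau=0$, take $A_0=J_0=1$. With $C=Ae^{-x}$ and $\zeta=(1-\tau)C(A_0)/J_0$, define the following functions of $A\in[A_0,B]$:
$$J=\int_A^B\varphi,\qquad \omega=J+A\varphi,\qquad g=1+\frac{\varphi J}C,\qquad f=\frac{Cg}{\varphi},$$
$$q=1-\frac{\zeta J}C,\qquad P=\zeta\Big(A-\frac{J^2}C\Big),\qquad R=\omega^2(1-q)+2\omega P,\qquad V=\frac{R-JP}A.$$
Using $A\varphi^2=Cx$, we find
$$f-\omega=\frac{f-J}A=\frac C{A\varphi},\qquad \omega(1-q)+P=\zeta Ag,\qquad V=\zeta\big(2A\varphi+(1+x)J\big).$$
Using also $C'=\varphi^2$, $J'=-\varphi$ and $2\varphi\varphi'=C/A^4$, we find
$$q'=\frac{\zeta\varphi g}C,\qquad P'=fq',\qquad R'=f^2q',\qquad V'=\frac{\zeta f}{A^2}=(f-\omega)^2q'.\tag{14}$$
For the third identity, note that $R'=2\omega'\zeta Ag+(2\omega f-\omega^2)q'$ and $2\omega'\zeta Ag=(f-\omega)^2q'$.

Put $c_0=J_0\sqrt\tau/(A_0-1)$ if $\tau>0$, and $c_0=1$ if $\tau=0$. At $A=A_0$,
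$$q=\tau,\qquad P=-c_0\sqrt\tau,\qquad R=V=c_0^2.\tag{15}$$
For $\tau=0$ this is immediate. For $\tau>0$, the value of $P$ follows from $J_0^2=A_0Cx/\rho^2$. Equation (5) is equivalent to $c_0=\omega(1-\sqrt\tau)$, where $\omega=J_0(1+\rho)$, and this gives $R=c_0^2$. The value of $V$ then follows from $c_0+J_0\sqrt\tau=A_0c_0$.

Now let
$$\gamma=1-q+\frac P\omega=\frac{\zeta Ag}{\omega}>0,\qquad c=(f-\omega)\gamma.$$
Introduce a time $t$, starting from $0$ at $A_0$, by $dt=q'\,dA/\gamma^2$. From now on we regard all these quantities as functions of $t$. Then $c^2dt=dV$ and $c\,dt=\omega\,dA/A^2$. When $\tau=0$, $f$ and $c$ are unbounded near $t=0$, but $f\gamma$ and $c$ are square integrable by (14).

Let $\xi_0\sim N(0,I_n/n)$, and let $W$ be an independent Brownian motion in $\mathbb R^n$ with covariance $tI_n/n$. Define
$$m=\sqrt\tau\,\xi_0+\int_0^t\gamma\,dW,\qquad M=-c_0\xi_0+\int_0^tf\gamma\,dW,\qquad b=m-\frac M\omega,\qquad Y=\frac{M-Jm}A.$$
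By (14) and (15), $\mathbb E\|m\|^2=q$, $\mathbb E\langle M,m\rangle=P$ and $\mathbb E\|M\|^2=R$. Hence
$$b(t)\sim N(0,I_n/n),\qquad \mathbb E\langle m(t'),b(t)\rangle=1-\gamma(t)\quad(t'\ge t).\tag{16}$$
The product rule gives $dY=c\,dW+(\omega m-M)\,dA/A^2$. That is,
$$Y(t)=-c_0\xi_0+\int_0^tc\,(dW+b\,dt).\tag{17}$$
At $A=B$ we have $J=0$, $q=1$, and $V=B\,\mathbb E\|Y\|^2>0$.

### Step 2: Selecting the columns

Fix $\theta<1$ close to $1$. Use Step 1 with $\theta^2\tau$ in place of $\tau$, and stop at the time $t_*$ at which $q=\theta^4$. By continuity, for $\theta$ close enough to $1$,
$$V(t_*)>(B_\tau-\eta)\,\mathbb E\|Y(t_*)\|^2,\qquad \mathbb E\|Y(t_*)\|^2>0.\tag{18}$$
These quantities do not depend on $n$.

Put $k=\lceil t_*/(\theta h)^2\rceil$, $\ell=\sqrt{t_*/k}\sim\theta h$ and $t_i=i\ell^2$. Let $\beta^\circ=\operatorname{sign}(\beta)/\sqrt s$ and $\xi_0=G\beta^\circ$. For $i=1,\dots,k$, do the following.

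1. Put $\hat b_i=b(t_{i-1})/\|b(t_{i-1})\|$. Read new columns outside $S$ until one has inner product at least $\ell$ with $\hat b_i$. Accept that column and call it $G_{(i)}$.
2. Replace the component of $G_{(i)}$ along $\hat b_i$ by an independent $N(0,1/n)$ variable, and call the result $\xi_i$.
3. Set $W(t_i)-W(t_{i-1})=\ell\xi_i$, and interpolate by an independent Brownian bridge.

For the analysis, extend $G$ by infinitely many further columns. Each column is accepted with probability $e^{-(\theta^2+o(1))L}$, and $k=O(n/L)$. So the expected number of columns read is $o(p)$, and with high probability only columns of $G$ are used.

Each $\xi_i$ is $N(0,I_n/n)$ and independent of the past, so $W$ is the required Brownian motion. Moreover,
$$G_{(i)}=\xi_i+\ell(1+\chi_i)\hat b_i,\qquad \mathbb E\chi_i^2=O\big(1/(n\ell^2)\big)=O(1/L),$$
because the overshoot of a standard Gaussian above a positive level has second moment at most $1$.

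Let $\tilde b(t)=(1+\chi_i)\hat b_i$ on $(t_{i-1},t_i]$. The process $b$ is mean-square continuous uniformly in $n$. Together with (16), this gives
$$\mathbb E\int_0^{t_*}\|\tilde b-b\|^2dt\to0.\tag{19}$$

Let $\bar c$ and $\bar\gamma$ be the averages of $c$ and $\gamma$ over the grid intervals. They converge to $c$ and $\gamma$ in $L^2$. Define $w$ to equal $-c_0\beta^\circ$ on $S$, $\ell\bar c_i>0$ on the $i$-th accepted column, and zero elsewhere. Then
$$\|w\|^2=c_0^2+\int_0^{t_*}\bar c^2dt\to V(t_*),\qquad Gw=-c_0\xi_0+\int_0^{t_*}\bar c\,(dW+\tilde b\,dt).$$
By (17) and (19), $\|Gw-Y(t_*)\|\to0$ in probability. Also, $\|Y(t_*)\|^2$ concentrates around its mean. So (18) gives $Gw\ne0$ and $\|w\|^2\ge(B_\tau-\eta)\|Gw\|^2$ with high probability.

### Step 3: An inexact dual certificate

Let $u=m(t_*)$, so that $\|u\|\to\theta^2$. Let $F$ consist of $S$ and the accepted indices. We estimate $G^Tu$ on three groups of columns. All limits are in probability.

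*Accepted columns.* The variables $\langle u,\xi_i\rangle$ and $\langle u,b(t)\rangle$ have means $\ell\bar\gamma_i$ and $1-\gamma(t)$, and variances at most $2/n$. Since $k/n\to0$, (19) gives
$$\sum_{i\le k}\big(\langle u,G_{(i)}\rangle-\ell\big)^2\le2\sum_{i\le k}\big(\langle u,\xi_i\rangle-\ell\bar\gamma_i\big)^2+2\int_0^{t_*}\big(\bar\gamma+\langle u,\tilde b\rangle-1\big)^2dt\to0.$$

*True columns.* The construction uses $G_S$ only through $\xi_0$. Hence $G_S^Tu$ differs from $\langle\xi_0,u\rangle\beta^\circ_S$ by a vector of norm $O_P(\sqrt{s/n})$. Both $\langle\xi_0,u\rangle$ and $\ell\sqrt s$ tend to $\theta\sqrt\tau$, so $\|G_S^Tu-\ell\operatorname{sign}(\beta_S)\|\to0$.

*Other columns.* Condition on $G_S$, the accepted indices and columns, and the auxiliary randomness. This determines $u$. Each other column is then Gaussian, or Gaussian conditioned on a half-space of probability at least $1/2$. Fix $\theta^2<\theta_1<\theta_2<\theta$. A standard Gaussian $Z$ satisfies $\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. So on the event $\|u\|\le\theta_1$, the conditional expectation of $\sum_{i\notin F}(|\langle G_i,u\rangle|-\theta_2h)_+^2$ is at most
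$$\frac{2p}n\,e^{-(\theta_2/\theta_1)^2L}\to0.$$

Let $\tilde\beta=\beta+rw$ with $0<r<\sqrt s\min_{i\in S}|\beta_i|/c_0$, so that the signs on $S$ are unchanged. Since $\ell^2|F|=O(1)$, Lemma 4(a) and the three estimates give a vector $\pi$ with
$$\|G^Tu-\pi\|\to0,\qquad \pi_i=\ell\nu_i\operatorname{sign}(\tilde\beta_i)\ \ (i\in F),\qquad |\pi_i|\le\theta_2h\ \ (i\notin F).\tag{20}$$

### Step 4: BP returns $\tilde\beta$

Let $d\ne0$ satisfy $Gd=0$. Split $F^c$ into blocks $U_1,U_2,\dots$ of size $\lfloor1/h^2\rfloor$, in order of decreasing $|d_i|$. Then $\sum_{j\ge2}\|d_{U_j}\|\le2h\|d_{F^c}\|_1$. By Lemma 4(b), for a fixed $t$,
$$\underline\sigma(t)\|d_{F\cup U_1}\|\le\|G_{F\cup U_1}d_{F\cup U_1}\|\le3\sum_{j\ge2}\|d_{U_j}\|.$$
Thus $\|d\|\le K'h\|d_{F^c}\|_1$ for a constant $K'$.

By convexity, (20) and $\langle G^Tu,d\rangle=0$,
$$\begin{aligned}\ell\sum_i\nu_i\big(|\tilde\beta_i+d_i|-|\tilde\beta_i|\big)&\ge\langle\pi,d\rangle+(\theta-\theta_2-o(1))\,h\|d_{F^c}\|_1\\&\ge-o(1)\|d\|+(\theta-\theta_2-o(1))\,h\|d_{F^c}\|_1>0.\end{aligned}$$
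So $\tilde\beta$ is the unique solution of (2) for $\epsilon=rGw$.

If $\tau=0$, run the construction with any fixed set $S$ of size $s$ and any signs. Given any $s$-sparse $\beta$ and any $r>0$, add the support of $\beta$ to $F$. On that support, redefine $\pi_i$ to be $\ell\nu_i$ times a subgradient of $|\cdot|$ at $\tilde\beta_i$. This changes $\pi$ by $O(h\sqrt s)=o(1)$, so Step 4 applies uniformly in $\beta$ and $r$. ∎

## F Proof of Proposition 3 (the non-overfitting estimator)

Let $\beta^\circ=\operatorname{sign}(\beta)/\sqrt s$, and take $\epsilon=-rG\beta^\circ$ with $r>0$ small. The vector $\beta-(1+\Lambda)r\beta^\circ$ is feasible. Its objective value is smaller than that of $\beta$ by $(1+\Lambda)r\sum_{i\in S}\nu_i/\sqrt s$. By the triangle inequality, the error $w$ of any minimizer satisfies
$$\sum_{i\in S}\nu_i|w_i|\ge\frac{(1+\Lambda)r}{\sqrt s}\sum_{i\in S}\nu_i.$$
Lemma 4(a) and Cauchy–Schwarz now give $\|w\|\ge(1+\Lambda-o(1))r$ with high probability, while $\|\epsilon\|=(1+o(1))r$. ∎
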